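# OPTIMAL RATES AND BOOTSTRAP REGIONS FOR A WHOLE RESPONSE CURVE WHEN THE FUNCTIONAL REGRESSOR HAS FINITE FRACTAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regression of a Hilbert-valued response on a Hilbert-valued regressor. The target is the whole curve $r(\chi)$ at a new regressor $\chi$ drawn from the design. We assume that balls of radius $t$ have probability at least of order $t^d$, that $r$ has an $\alpha$-Hölder Fréchet derivative, and that the energy of the error beyond $m$ terms of some unknown basis is $O(m^{-\beta})$ in quadratic mean. The minimax rate is then

$$n^{-1/(2+(1-\kappa)d)},\qquad \kappa=\min\Big\{\beta,\ \frac2d,\ \frac{\alpha}{1+\alpha},\ \frac{d}{2+d}\Big\},$$

up to a logarithmic factor in two boundary cases. Estimators that combine the responses with real weights depending only on the regressors cannot in general improve on $\kappa=0$, even for linear $r$. The optimal rate is reached by smoothing each dyadic block of empirical principal components of the response with its own bandwidth, tuned from the parameters of the model. Under a two-sided small ball condition and for nondegenerate errors, the wild bootstrap with this estimator as pilot is valid in the whole Hilbert space. It gives confidence regions of asymptotically exact level whose radius is, outside the boundary cases, optimal up to an arbitrarily slowly growing factor.

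**Key words and phrases:** Confidence region, data-driven basis, functional response, minimax rate, naive bootstrap, small ball probability, wild bootstrap.

## 1. Introduction

Consider the model

$$\mathcal Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon\,|\,\mathcal X)=0,\tag{1.1}$$

in which $\mathcal X$ and $\mathcal Y$ are curves or images and the operator $r$ is only known to be smooth. Ferraty, Van Keilegom and Vieu (2010) proved asymptotic normality of the kernel estimator in this model, and justified the bootstrap one component at a time, in a fixed or data-driven basis. Their pseudo-confidence areas concern a projection of $r(\chi)$ on finitely many components. Two questions follow from that work. How small can a confidence region for the whole curve be? And is the decomposition into components only a convenience, or is it needed for efficiency?

For Lipschitz operators and small ball probabilities of order $t^d$, the benchmark rate is $n^{-1/(2+d)}$. See Ferraty *et al.* (2011) and Lian (2011) for upper bounds with a functional response, and Kpotufe (2011) for a lower bound. Exponentially small ball probabilities are treated by Mas (2012) and Chowdhury and Chaudhuri (2020), and Krebs (2019) extends the kernel bootstrap to dependent data. For real responses, further smoothness is exploited by Ferraty and Nagy (2022), under conditions on the local moments of the regressor, and by Hamm and Steinwart (2021), in a finite-dimensional ambient space. Minimax rates for Lipschitz operators under product designs are studied by Adcock *et al.* (2025) and Liu (2026). In the latter work the dimension of the response changes the rate by a power of $\log n$, and the spectrum of the error plays no role.

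We answer both questions for differentiable operators and regressors of finite fractal order $d$. The optimal rate for the whole curve is always a power of $n$ better than $n^{-1/(2+d)}$. It depends on the decay of the spectrum of the error, and it can be a power of $n$ worse than the rate for one component. Kernel, nearest neighbour, local linear and kernel ridge estimators with tuning parameters that do not depend on the responses cannot attain it, because they apply the same weights to all components. It is attained by a componentwise estimator in the empirical eigenbasis of the responses, which is one of the bases proposed by Ferraty, Van Keilegom and Vieu (2010).

Several ingredients have precedents. Regressing principal component scores on covariates is common practice (Chiou *et al.*, 2004). For linear operators between known Hilbert scales, Jin *et al.* (2023) obtain optimal rates by letting the regularization depend on the output frequency; see also Chen and Sanz-Alonso (2026). Here the operator is nonlinear, and both the basis and the geometry of the design are unknown. Our use of exchangeability follows the analysis of least squares and ridge regression by Forster and Warmuth (2002) and Mourtada and Rosasco (2022). Resampling around a pilot in order to reproduce the bias is the device of Härdle and Marron (1991).

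Section 2 gives the assumptions and Section 3 the estimator. Rates are stated in Section 4 and the bootstrap is studied in Section 5. Section 6 concludes, and all proofs are in the Appendix.

## 2. The functional framework

The variables $\mathcal X$ and $\mathcal Y$ take values in infinite-dimensional separable real Hilbert spaces $\mathcal E$ and $\mathcal H$. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $y\otimes y=\langle y,\cdot\rangle y$. Let $\mathcal D$ be the support of $\mathcal X$ and $F_x(t)=P(\|\mathcal X-x\|\le t)$. Throughout, $\chi$ is a copy of $\mathcal X$ independent of the data, and probabilities include the randomness of $\chi$.

Fix $d,\beta,L,\sigma>0$, $0<\alpha\le1$ and $0<c_0\le1/2$. We use the following conditions.

**(C1)** The diameter of $\mathcal D$ is at most 1, and $F_x(t)\ge c_0t^d$ for all $x\in\mathcal D$ and $0<t\le1$.

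**(C2)** The operator $r$ is Fréchet differentiable on $\mathcal E$, with $\|Dr(x)-Dr(y)\|\le L\|x-y\|^\alpha$. Moreover $\|r(x)\|\le L$ and $\|Dr(x)\|\le L$ on $\mathcal D$.

**(C3)** For some orthonormal basis $(f_l)$ of $\mathcal H$ and all $m\ge1$,
$$E\Big(\sum_{l\ge m}\langle\varepsilon,f_l\rangle^2\Big)^2\le\sigma^4m^{-2\beta}.$$

The basis in (C3) is unknown, and the error may be heteroscedastic. A Gaussian error whose covariance eigenvalues are at most $\nu l^{-1-\beta}$ satisfies (C3) with $\sigma^4=3\nu^2(1+1/\beta)^2$.

Put

$$s=1+\min\{\alpha,d/2\},\qquad\kappa_0=1-\frac1s,\qquad\kappa_1=\min\Big\{\beta,\frac2d\Big\},\qquad\kappa=\min\{\kappa_0,\kappa_1\},$$

so that $0<\kappa\le\kappa_0\le1/2$, and

$$\rho_n=n^{-1/(2+(1-\kappa)d)}.$$

The *boundary cases* are $\alpha=d/2$ and $\kappa_0=\kappa_1$. We set $\Lambda_n=\log n$ in these cases and $\Lambda_n=1$ otherwise.

Our lower bounds hold for each fixed design of the following kind. Let $U$ be uniform on $[0,1)$. For a dyadic interval $I$ containing $U$, let $U_I\in[0,1)$ be the relative position of $U$ in $I$. A design satisfying (C1) is called *dyadic* if $\mathcal X$ is a function of $U$ and

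$$\langle\mathcal X,e_I\rangle=|I|^{1/d}\,\xi(U_I)\,1\{U\in I\}\tag{2.1}$$

for an orthonormal family $(e_I)$ indexed by the dyadic intervals and a bounded function $\xi$ that is positive almost everywhere.

*Example 1.* For any $d>0$, let $\mathcal X=a\sum_{I\ni U}|I|^{1/d}e_I$ with $a^2=(4^{1/d}-1)/2$. Two values of $U$ whose smallest common dyadic interval is $I$ give regressors at distance $|I|^{1/d}$. Hence $t^d/2\le F_x(t)\le t^d$, and the design is dyadic.

*Example 2.* The step curve $\mathcal X=1_{[0,U]}\in L^2[0,1]$ satisfies $t^2\le F_x(t)\le2t^2$. It is dyadic with $d=2$, the Haar functions as $e_I$, and $\xi(u)=\min(u,1-u)$.

## 3. Construction of the estimator

We use independent samples $\mathcal S_1$ and $\mathcal S_2$, each of $n$ independent copies of $(\mathcal X,\mathcal Y)$. The first provides the basis and the second is smoothed. A third sample $\mathcal S_3$ appears in Section 5. This splitting affects only constants.

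**Weights for a block of $q$ components.** Let $h>0$ and the integer $q\ge1$ satisfy

$$1\le nh^d\le n/8,\qquad qh^d\le1.\tag{3.1}$$

Set $k=\lceil8nh^d\rceil$, $g=hq^{1/d}$ and $\lambda=(16/c_0)^{1/d}$. Write $x_0=\chi$ and let $x_1,\dots,x_n$ be the regressors of $\mathcal S_2$. All ties and arbitrary choices below are resolved through a uniformly random ordering of $\{0,\dots,n\}$, so that the $n+1$ points are treated symmetrically.

(1) *Local averages.* Let $\mathcal N(i)$ consist of the $k$ indices nearest to $x_i$, including $i$, and let $R_i=\max_{j\in\mathcal N(i)}\|x_j-x_i\|$. Scan the indices by increasing $R_i$, as in the Vitali covering lemma. If $\mathcal N(i)$ meets $\mathcal N(c)$ for an earlier centre $c$, attach $i$ to one such $c$. Otherwise make $i$ a centre, attached to itself.

Cut the list of indices attached to $c$, in scanning order, into consecutive batches of size $k$; the last may be shorter. Put $\mathcal A(i)=\mathcal N(c)$ if $i$ is in the first batch. Otherwise let $\mathcal A(i)$ be the batch preceding that of $i$. Define $A_{ij}=k^{-1}1\{j\in\mathcal A(i)\}$.

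(2) *Displacements.* Let $u_i=x_i-\sum_jA_{ij}x_j$ and $v_i=(4\lambda h)^{-1}u_i\,1\{R_i\le\lambda h\}$.

(3) *Nets.* Let $J\ge0$ be the integer with $2^{-J}\le g<2^{1-J}$. For $0\le j\le J$, choose a maximal set $\mathcal C_j$ of indices whose points have mutual distances larger than $2^{-j}$. Let $c_J(i)$ be the element of $\mathcal C_J$ nearest to $x_i$. Recursively, let $c_{j-1}(i)$ be the element of $\mathcal C_{j-1}$ nearest to $x_{c_j(i)}$, called the parent of $c_j(i)$.

(4) *Correction.* Put $S=\sum_{j=0}^J2^{j(d/2-\alpha)}$ and $p_j=2^{j(d/2-\alpha)}/S$. Define the matrices

$$G_{ii'}=\frac{\langle v_i,v_{i'}\rangle}{k}\sum_{j=0}^Jp_j1\{c_j(i)=c_j(i')\},\qquad H=G(\mathrm{Id}+G)^{-1},\qquad W=A+H(\mathrm{Id}-A).$$

We show in the Appendix that $|W_{00}|\le1/2$. For $1\le i\le n$, let $W_i^{h,q}(\chi)$ be the average of $W_{0i}/(1-W_{00})$ over the orderings.

Thus a local average at scale $h$ is corrected by a ridge regression of its residuals on its displacements. The slope is learned at all scales between $g$ and 1.

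**Data-driven basis and bandwidths.** Let $\widehat e_1,\widehat e_2,\dots$ be orthonormal eigenfunctions of

$$\Gamma_n=n^{-1}\sum_{\mathcal S_1}\mathcal Y_i\otimes\mathcal Y_i,$$

in decreasing order of eigenvalues. Let $\widehat P_q$ be the projection on the span of $\widehat e_1,\dots,\widehat e_{q-1}$.

Put $Q=\rho_n^{-d}$, and let $q^*$ be the largest power of two not exceeding $Q$. For $q\in\{1,2,4,\dots,q^*\}$, define

$$\widehat\Pi_q=\widehat P_{2q}-\widehat P_q\quad(q<q^*),\qquad\widehat\Pi_{q^*}=\mathrm{Id}-\widehat P_{q^*}.$$

With $\delta=|\kappa_1-\kappa_0|/4$, the bandwidths are given by

$$h_q^d=\frac{(Q/q)^\kappa}{Q\,\zeta_q},\qquad\zeta_q=\begin{cases}(q/Q)^\delta&\text{if }\kappa_1\le\kappa_0,\\ q^\delta&\text{if }\kappa_1>\kappa_0.\end{cases}\tag{3.2}$$

They satisfy (3.1) for large $n$. The estimator is

$$\widetilde r(\chi)=\sum_q\ \sum_{i=1}^nW_i^{h_q,q}(\chi)\,\widehat\Pi_q\mathcal Y_i,$$

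where the $\mathcal Y_i$ are the responses of $\mathcal S_2$. No component is discarded. Later components carry less noise and receive smaller bandwidths.

## 4. Optimal rate of convergence

In the first three statements, $C$ depends only on $d,\alpha,\beta,L,\sigma$ and $c_0$. We begin with one block.

**Proposition 1** *Assume (C1)–(C3) and (3.1). For every fixed orthogonal projection $\Pi$ of $\mathcal H$,*

$$E\Big\|\sum_{i=1}^nW_i^{h,q}(\chi)\Pi\mathcal Y_i-\Pi r(\chi)\Big\|^2\le C\Big(\frac{E\|\Pi\varepsilon\|^2}{nh^d}+h^2\Big).$$

*If $\Pi$ has rank at most $q$, the term $h^2$ can be replaced by $\Lambda_n^2(h^dq^{\kappa_0})^{2s/d}+h^2e^{-nh^d}$.*

The next result measures the noise left outside the first empirical components. It requires neither distinct eigenvalues nor convergence of individual eigenfunctions. See Reiss and Wahl (2020) for reconstruction bounds under sub-Gaussian assumptions.

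**Proposition 2** *Assume (C1)–(C3), and let $\varepsilon$ be independent of $\mathcal S_1$. For every power of two $q$,*

$$E\|(\mathrm{Id}-\widehat P_q)\varepsilon\|^2\le C\Big(q^{-\kappa_1}+n^{-1/2}\sum_{p\in\{1,2,4,\dots,q\}}p^{1/2-\kappa_1}\Big).$$

**Theorem 1** *Assume (C1)–(C3). Then, for $n\ge C$,*

$$E\|\widetilde r(\chi)-r(\chi)\|^2\le C\Lambda_n^3\rho_n^2.$$

The order $\rho_n$ cannot be improved, even when the laws of the regressor and of the error are known.

**Theorem 2** *Let the design be dyadic. Let $\varepsilon$ be Gaussian and independent of $\mathcal X$, with covariance eigenfunctions $f_l$ and eigenvalues $\nu_l\ge\nu l^{-1-\beta}$ for some $\nu>0$. For each $0<\gamma<1/2$ there is $c>0$ such that, for every $n$ and every estimator $\bar r$ based on $n$ observations, some $r$ satisfying (C2) has*

$$P\big(\|\bar r(\chi)-r(\chi)\|>c\rho_n\big)>\gamma.$$

*If $\alpha=1$, then $r$ can be taken to be a polynomial of degree at most two. The same statements hold for the single component $\langle r(\chi),f_1\rangle$, with $\kappa_0$ in place of $\kappa$.*

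Theorems 1 and 2 and Example 1 show that $\rho_n$ is the minimax rate under (C1)–(C3), up to a factor $(\log n)^{3/2}$ in the boundary cases. By Markov's inequality, it is also the smallest order of the radius of a ball that covers $r(\chi)$ with probability $1-\gamma$ throughout this class. Bounds on derivatives of order three or more cannot improve on the case $\alpha=1$, since they hold for quadratic polynomials.

There are four regimes.

| Value of $\kappa$ | Rate for the whole curve |
|---|---|
| $\alpha/(1+\alpha)$ | $n^{-(1+\alpha)/(2+2\alpha+d)}$ |
| $d/(2+d)$ | $n^{-(2+d)/(4+4d)}$ |
| $\beta$ | $n^{-1/(2+d-\beta d)}$ |
| $2/d$ | $n^{-1/d}$ |

The last two are specific to a functional response. Indeed, Proposition 1 with $h=n^{-1/(2s+d)}$ estimates finitely many fixed components at the rate $\Lambda_nn^{-1/(2+(1-\kappa_0)d)}$. Outside the boundary cases, the whole curve is therefore as easy as one component if $\kappa_1>\kappa_0$, and harder by a power of $n$ if $\kappa_1<\kappa_0$. For $\alpha=1$ and Brownian errors, where $\beta=1$, the change occurs at $d=4$.

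We now show that the components must be treated differently. Call $\bar r(\chi)=\sum_{i=1}^nw_i\mathcal Y_i$ a *common-weight smoother* if the $w_i$ are real functions of $(\chi,\mathcal X_1,\dots,\mathcal X_n)$. The weights may be negative and may depend on the true model.

**Theorem 3** *Let the design be dyadic, let $r$ be a positive multiple of a linear isometry from $\mathcal E$ into $\mathcal H$, and let $\varepsilon$ be a nonzero Gaussian error independent of $\mathcal X$. For every sequence of common-weight smoothers and every positive sequence $t_n=o(n^{-1/(2+d)})$,*

$$P\big(\|\bar r(\chi)-r(\chi)\|\le t_n\big)\to0.$$

Since $\kappa>0$, these smoothers miss the minimax rate by a power of $n$ for all $d$, $\alpha$ and $\beta$. In Example 2 with $\alpha=1$ and Brownian errors, they cannot improve on $n^{-1/4}$, whereas $\widetilde r$ attains $n^{-1/3}$ up to a logarithmic factor.

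## 5. Bootstrap approximation for the whole curve

In this section $(\mathcal X_i,\mathcal Y_i)$ are the pairs of a third independent sample $\mathcal S_3$ of size $n$. The kernel estimator is

$$\widehat r_h(\chi)=\sum_{i=1}^nw_i\mathcal Y_i,\qquad w_i=\frac{K(\|\mathcal X_i-\chi\|/h)}{\sum_jK(\|\mathcal X_j-\chi\|/h)},$$

with $0/0=0$. Put $\tau^2=\sum_iw_i^2$ and $\Sigma(x)=E(\varepsilon\otimes\varepsilon\,|\,\mathcal X=x)$. We add one condition.

**(C4)** $F_x(t)\le t^d/c_0$ for $x\in\mathcal D$ and $0<t\le1$, and $\Sigma(\mathcal X)\ne0$ almost surely. The kernel $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$.

We use the resampling schemes of Ferraty, Van Keilegom and Vieu (2010), with $\widetilde r$ in place of their kernel pilot. Let $\widehat\varepsilon_i=\mathcal Y_i-\widetilde r(\mathcal X_i)$.

*Wild bootstrap.* Set $\varepsilon_i^{boot}=V_i\widehat\varepsilon_i$, where the $V_i$ are i.i.d. and independent of everything else, with $EV_1=0$, $EV_1^2=1$ and $EV_1^4<\infty$.

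*Naive bootstrap.* Draw the $\varepsilon_i^{boot}$ with replacement from the centred residuals.

In both cases, put $\widehat r^{\,boot}_h(\chi)=\sum_iw_i\{\widetilde r(\mathcal X_i)+\varepsilon_i^{boot}\}$. The bootstrap bias is

$$\widetilde B=\sum_iw_i\widetilde r(\mathcal X_i)-\widetilde r(\chi).$$

Let $|\cdot|$ be a continuous norm on $\mathcal H$, and let $\widehat t$ be the bootstrap $(1-\gamma)$-quantile of $|\sum_iw_i\varepsilon_i^{boot}|$, where $0<\gamma<1$. Define

$$\mathcal R=\{y\in\mathcal H:\ |y-\widehat r_h(\chi)+\widetilde B|\le\widehat t\,\}.$$

The Hilbert norm gives a ball. If $\mathcal H$ is a Sobolev space embedded in $C[0,1]$, the supremum norm gives a simultaneous band.

**Theorem 4** *Assume (C1)–(C4), $nh^d\to\infty$ and $nh^d\Lambda_n^3\rho_n^2\to0$. Then the following hold for the wild bootstrap.*

*(i) The bounded Lipschitz distance between the law of $\tau^{-1}\{\widehat r_h(\chi)-r(\chi)\}$ given $\chi,\mathcal X_1,\dots,\mathcal X_n$ and the bootstrap law of $\tau^{-1}\{\widehat r_h^{\,boot}(\chi)-\widetilde r(\chi)\}$ tends to zero in probability.*

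*(ii) $P(r(\chi)\in\mathcal R\,|\,\chi)\to1-\gamma$ in probability, and $\widehat t=O_P((nh^d)^{-1/2})$.*

*If $\Sigma(\cdot)$ is constant, both statements hold for the naive bootstrap as well. For a fixed law of $(\mathcal X,\varepsilon)$, they are uniform over the operators satisfying (C2).*

The radius can thus exceed $\Lambda_n^{3/2}\rho_n$ by an arbitrarily slowly growing factor. No asymptotic expansion of the bias is assumed.

**Remark 1** The change of pilot is essential. In the model of Theorem 3, under (C4), replace $\widetilde r$ by a kernel estimator with any deterministic bandwidth. The centre of $\mathcal R$ is then a common-weight smoother. The residuals have bounded second moments given the regressors, so the radius is still $O_P((nh^d)^{-1/2})$. By Theorem 3, the coverage tends to zero whenever $h\to0$ and $hn^{1/(2+d)}\to\infty$. Theorem 4 allows such bandwidths, because $\kappa>0$.

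## 6. Conclusions

For differentiable operators and regressors of finite fractal order, the optimal size of a confidence region for the whole curve depends on the spectrum of the error. Reaching it requires different weights for different components, and the empirical principal components of the responses are an adequate basis for this purpose.

The results concern a new regressor drawn from the design, rather than a prescribed point. The tuning uses $d,\alpha,\beta$ and $c_0$, and we have not studied its data-driven choice or its finite-sample performance. Regressors with exponentially small ball probabilities, such as Brownian motion, fall outside (C1). The exact logarithmic factors in the boundary cases are not determined here.

## 7. Appendix: Proofs

We use two elementary consequences of the assumptions. By (C1) and disjointness of balls, for $0<t\le1$,

$$\text{a subset of }\mathcal D\text{ with mutual distances larger than }t\text{ has at most }c_0^{-1}(2/t)^d\text{ points.}\tag{7.1}$$

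By (C2), for $x,y\in\mathcal D$,

$$\|r(y)-r(x)-Dr(x)(y-x)\|\le L\|y-x\|^{1+\alpha},\qquad\|r(y)-r(x)\|\le2L\|y-x\|.\tag{7.2}$$

**Proof of Proposition 1.** By Jensen's inequality it suffices to treat the weights $W_{0i}/(1-W_{00})$ given by one random ordering. The points $x_0,\dots,x_n$ are i.i.d. and the construction is symmetric. Hence the expectation of a quantity attached to index 0 equals the expectation of its average over all indices.

*Step 1: the matrices.* If $i$ is attached to $c$, then $R_c\le R_i$ and $\|x_i-x_c\|\le2R_i$. Any $j\in\mathcal A(i)$ either belongs to $\mathcal N(c)$, or is attached to $c$ and has $R_j\le R_i$. In both cases $\|x_j-x_c\|\le2R_i$. Therefore

$$\|x_j-x_i\|\le4R_i\quad(j\in\mathcal A(i)),\qquad\|u_i\|\le4R_i,\qquad\|v_i\|\le1.\tag{7.3}$$

Each index lies in at most one set $\mathcal N(c)$ with $c$ a centre, and in exactly one batch. It thus belongs to at most $2k$ of the sets $\mathcal A(i)$. Every column of $A$ consequently has sum at most 2 and squared norm at most $2/k$.

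The matrix $G$ is the Gram matrix of the vectors

$$\Phi_i\in\bigoplus_{j=0}^J\bigoplus_{c\in\mathcal C_j}\mathcal E$$

that have component $(p_j/k)^{1/2}v_i$ at each position $(j,c_j(i))$ and zero elsewhere. So $0\preceq H^2\preceq H\preceq G$, and $G_{ii}\le1/k$. The entries of $H$ are therefore at most $1/k$ in absolute value, and its columns have norm at most $k^{-1/2}$. For $HA$ these bounds are at most doubled. It follows that

$$|W_{ii'}|\le\frac4k\le\frac12,\qquad\sum_{i'}W_{i'i}^2\le\frac{(\sqrt2+3)^2}{k}\le\frac{20}k.\tag{7.4}$$

*Step 2: the radii.* Let $y\ge1$. If $R_0>\lambda hy$, then $\lambda hy<1$ and fewer than $8nh^d$ sample points lie within distance $\lambda hy$ of $\chi$. Given $\chi$, this count is binomial with mean at least $16nh^dy^d$. Chernoff's inequality yields

$$P(R_0>\lambda hy)\le\exp(-2nh^dy^d).$$

Integrating, and then using the Cauchy–Schwarz inequality, we get

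$$ER_0^4\le Ch^4,\qquad E\big[R_0^21\{R_0>\lambda h\}\big]\le Ch^2e^{-nh^d}.\tag{7.5}$$

*Step 3: the variance.* Let $\psi(x)=E(\|\Pi\varepsilon\|^2\,|\,\mathcal X=x)$. Given the regressors and the ordering, the errors are independent and centred. By (7.4) and symmetry, their contribution to the risk is at most

$$4E\sum_{i=0}^nW_{0i}^2\psi(x_i)=\frac4{n+1}E\sum_{i=0}^n\psi(x_i)\sum_{i'=0}^nW_{i'i}^2\le\frac{80}{k}E\|\Pi\varepsilon\|^2.$$

*Step 4: the bias.* Write $\varphi=\Pi r$, and let $b_i=\varphi(x_i)-\sum_jA_{ij}\varphi(x_j)$. Since

$$\mathrm{Id}-W=(\mathrm{Id}+G)^{-1}(\mathrm{Id}-A),$$

the conditional bias equals $-((\mathrm{Id}+G)^{-1}b)_0/(1-W_{00})$. Its expected squared norm is at most

$$\frac4{n+1}E\sum_{i=0}^n\big\|((\mathrm{Id}+G)^{-1}b)_i\big\|^2.\tag{7.6}$$

The matrix $(\mathrm{Id}+G)^{-1}$ is a contraction of $\mathcal H^{n+1}$, and $\|b_i\|\le8LR_i$ by (7.2) and (7.3). Thus (7.6) is at most $Ch^2$, which proves the first assertion.

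Now let $\Pi$ have rank at most $q$, and put $z_i=4\lambda h\,D\varphi(x_{c_J(i)})v_i$. Since $\|x_i-x_{c_J(i)}\|\le2^{-J}\le g$, (C2), (7.2) and (7.3) give

$$\|b_i-z_i\|\le C\big(R_i^{1+\alpha}+hg^\alpha+R_i1\{R_i>\lambda h\}\big).$$

By contraction, (7.5) and $h\le g$, the contribution of $b-z$ to (7.6) is at most $C(h^2g^{2\alpha}+h^2e^{-nh^d})$.

To treat $z$, define $\Delta_{0,c}=D\varphi(x_c)$ for $c\in\mathcal C_0$. For $j\ge1$ and $c\in\mathcal C_j$ with parent $c'$, define $\Delta_{j,c}=D\varphi(x_c)-D\varphi(x_{c'})$. These operators have rank at most $q$ and norm at most $2L2^{-j\alpha}$, so

$$\|\Delta_{j,c}\|_2^2\le4L^2q\,2^{-2j\alpha}.$$

Let $\Theta$ be the operator from the direct sum of Step 1 into $\mathcal H$ that acts as $4\lambda h(k/p_j)^{1/2}\Delta_{j,c}$ on the component $(j,c)$. Telescoping gives $z_i=\Theta\Phi_i$. By (7.1),

$$\|\Theta\|_2^2\le Ch^2kq\sum_{j=0}^J\frac{2^{j(d-2\alpha)}}{p_j}=Ch^2kqS^2.$$

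The vectors $((\mathrm{Id}+G)^{-1}\Phi)_i$ have Gram matrix $G(\mathrm{Id}+G)^{-2}$, whose norm is at most $1/4$. Hence

$$\sum_i\big\|((\mathrm{Id}+G)^{-1}z)_i\big\|^2\le\tfrac14\|\Theta\|_2^2.$$

As $kq/n\le9g^d$, the contribution of $z$ to (7.6) is at most $Ch^2g^dS^2$.

Finally, $S\le Cg^{\alpha-d/2}$ if $\alpha<d/2$, $S\le C$ if $\alpha>d/2$, and $S=J+1\le C\log n$ if $\alpha=d/2$. Thus both $g^dS^2$ and $g^{2\alpha}$ are at most $C\Lambda_n^2g^{2(s-1)}$. The identity $hg^{s-1}=(h^dq^{\kappa_0})^{s/d}$ finishes the proof. $\square$

**Proof of Proposition 2.** For each power of two $p$ we first construct a deterministic subspace $\mathcal V_p$, of dimension less than $p$, such that the projection $T_p$ on $\mathcal V_p^\perp$ satisfies

$$E\|T_p\mathcal Y\|^4\le Cp^{-2\kappa_1}.\tag{7.7}$$

Let $t=(2^{d+1}/(c_0p))^{1/d}$. If $t>1$, then $p\le C$ and $\mathcal V_p=\{0\}$ will do; in particular $T_1=\mathrm{Id}$. Otherwise take a maximal subset of $\mathcal D$ with mutual distances larger than $t$. It has at most $p/2$ points by (7.1). Let $\mathcal V_p$ be spanned by their images under $r$ and by the $f_l$ with $l<p/2$. Then $\|T_pr(\mathcal X)\|\le2Lt$ by (7.2), and (7.7) follows from (C3).

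Put $\Gamma=E(\mathcal Y\otimes\mathcal Y)$ and $D_p=T_p(\Gamma_n-\Gamma)T_p$. By independence and (7.7),

$$E\|D_p\|_2\le Cn^{-1/2}p^{-\kappa_1}.$$

The operator

$$D_p-D_{2p}=(T_p-T_{2p})(\Gamma_n-\Gamma)T_p+T_{2p}(\Gamma_n-\Gamma)(T_p-T_{2p})$$

has rank at most $6p$. Hence, simultaneously for all orthogonal projections $P$ of rank less than $q$,

$$|\mathrm{tr}\,P(\Gamma_n-\Gamma)|\le\sum_{p<q}\|D_p-D_{2p}\|_1+q^{1/2}\|D_q\|_2\le C\sum_{p\le q}p^{1/2}\|D_p\|_2=:\Xi.$$

Among these projections, $\widehat P_q$ maximizes $\mathrm{tr}\,P\Gamma_n$. Comparing it with $\mathrm{Id}-T_q$ gives

$$\mathrm{tr}\,(\mathrm{Id}-\widehat P_q)\Gamma\le\mathrm{tr}\,T_q\Gamma+2\Xi\le Cq^{-\kappa_1}+2\Xi.$$

Since $E(\varepsilon|\mathcal X)=0$, we have $E(\varepsilon\otimes\varepsilon)\preceq\Gamma$. Taking expectations proves the result. $\square$

**Proof of Theorem 1.** We have $n=Q^{2/d+1-\kappa}\ge Q$. From (3.2),

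$$\frac1{nh_q^d}=\rho_n^2q^\kappa\zeta_q,\qquad qh_q^d=\frac{(q/Q)^{1-\kappa}}{\zeta_q},\qquad(h_q^dq^{\kappa_0})^{s/d}=\rho_n\Big(\frac{(q/Q)^{\kappa_0-\kappa}}{\zeta_q}\Big)^{s/d}.\tag{7.8}$$

Since $q^\kappa\zeta_q\le Q^{\kappa_1}\le\rho_n^{-2}$, we get $nh_q^d\ge1$. Also $qh_q^d\le1$ and $h_q^d\le Q^{\kappa_0-1}\le Q^{-1/2}$. So (3.1) holds for $n\ge C$.

Let $\kappa_2=(\kappa+\kappa_1)/2\le\kappa_1$. We claim that, for $q\le q^*$,

$$E\|\widehat\Pi_q\varepsilon\|^2\le C\Lambda_nq^{-\kappa_2}.\tag{7.9}$$

If $\kappa_1\le1/2$, the sum in Proposition 2 is at most $C\Lambda_nq^{1/2-\kappa_2}$, because $\kappa_2=1/2$ occurs only when $\kappa_0=\kappa_1$. The claim follows from $q\le n$. If $\kappa_1>1/2$, the sum is bounded, and $n\ge Q^{\kappa_1+\kappa}\ge q^{2\kappa_2}$ gives the claim.

The $\widehat\Pi_q$ are mutually orthogonal and sum to the identity. The squared error is therefore a sum over blocks. Conditionally on $\mathcal S_1$, we apply the second bound of Proposition 1 to the blocks $q<q^*$ and the first bound to the block $q^*$. There are $O(\log n)$ blocks and four kinds of terms.

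*Variance terms.* By (7.8) and (7.9), their sum is at most

$$C\Lambda_n\rho_n^2\sum_qq^{\kappa-\kappa_2}\zeta_q.$$

The summand is $(q/Q)^\delta$ if $\kappa_1\le\kappa_0$, and $q^{-\delta}$ otherwise. The total is at most $C\Lambda_n^2\rho_n^2$.

*Main bias terms.* The ratio $(q/Q)^{\kappa_0-\kappa}/\zeta_q$ in (7.8) is $(q/Q)^{3\delta}$ if $\kappa_1\le\kappa_0$, and $q^{-\delta}$ otherwise. These terms sum to at most $C\Lambda_n^3\rho_n^2$.

*Exponential terms.* The numbers $y_q=nh_q^d\ge1$ form a geometric progression with ratio $2^{-(\kappa+\delta)}<1$. Hence

$$\sum_qh_q^2e^{-nh_q^d}=n^{-2/d}\sum_qy_q^{2/d}e^{-y_q}\le Cn^{-2/d}\le C\rho_n^2.$$

*Bias of the last block.* Since $q^*>Q/2$, we have $h_{q^*}^2\le CQ^{-2/d}=C\rho_n^2$.

Adding the four bounds proves the theorem. $\square$

**Proof of Theorem 2.** We use Assouad's method (Tsybakov, 2009). Let $M$ be a power of two and $h=M^{-1/d}$. With $I$ ranging over the dyadic intervals of length $1/M$, define

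$$z(x)=h^{-1}(\langle x,e_I\rangle)_I\in\mathbb R^M.$$

For arrays of signs $\omega$ and a small constant $b>0$, consider three families:

$$\text{(a)}\quad r_\omega(x)=b\,h^{1+d/2}\sum_I\omega_{I1}z_I(x)\,f_1,$$

$$\text{(b)}\quad r_\omega(x)=b\,h^{1+\alpha}\,\frac{\sum_I\omega_{I1}z_I(x)^2}{1+\|z(x)\|^2}\,f_1,$$

$$\text{(c)}\quad r_\omega(x)=b\,hM^{-1/2}\sum_I\sum_{l=1}^M\omega_{Il}z_I(x)\,f_l.$$

Let the signs be independent and uniform, and put $\iota=(1/2-\gamma)/4$.

*Smoothness.* The operators (a) are linear with norm $b$.

The fraction in (b), as a function of $z$, is bounded together with its first two derivatives by an absolute constant. Thus $\|Dr_\omega\|\le Cbh^\alpha$ and

$$\|Dr_\omega(x)-Dr_\omega(y)\|\le Cb\min\{h^\alpha,h^{\alpha-1}\|x-y\|\}\le Cb\|x-y\|^\alpha.$$

When $\alpha=1$ we omit the denominator in (b). This gives the quadratic polynomial $b\sum_I\omega_{I1}\langle x,e_I\rangle^2f_1$, whose derivative is $2b$-Lipschitz.

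The operators (c) are linear with norm $bM^{-1/2}\|\omega\|$. An $M\times M$ matrix of independent signs satisfies $E\|\omega\|\le C\sqrt M$ (Vershynin, 2018, Section 4.4).

As $\mathcal D$ is bounded, for small enough $b$, independent of $M$, the operator $r_\omega$ satisfies (C2) with probability at least $1-\iota$ in each family.

*Indistinguishability.* By (2.1), on $\{U\in I\}$ each family has the form

$$r_\omega(\mathcal X)=\vartheta\,\eta(U_I)\sum_{l=1}^m\omega_{Il}f_l,$$

where $\eta$ is a fixed bounded function, positive almost everywhere. The pair $(\vartheta,m)$ is $(bh^{1+d/2},1)$, $(bh^{1+\alpha},1)$ and $(bhM^{-1/2},M)$ in the three cases.

Changing one sign $\omega_{Il}$ affects only observations with $U_i\in I$. The Kullback–Leibler divergence between the two laws of the sample is at most $2n\vartheta^2\|\eta\|_\infty^2/(M\nu_l)$. By coupling and Pinsker's inequality, their total variation distance is at most

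$$v=\min\Big\{\frac nM,\ C\Big(\frac{n\vartheta^2m^{1+\beta}}M\Big)^{1/2}\Big\}.$$

Suppose first that $\kappa=\kappa_0$. Use (a) if $d/2<\alpha$ and (b) otherwise, so that $\vartheta=bh^s$. Take the smallest $M\ge n^{d/(2s+d)}$. Then $v\le Cb$, and $\vartheta$ is of order $b\,n^{-s/(2s+d)}=b\rho_n$.

Suppose next that $\kappa=\kappa_1<\kappa_0$. Use (c) and take the smallest $M\ge Q/\iota$. If $\kappa=2/d$, then $Q=n$ and $v\le\iota$. If $\kappa=\beta$, then

$$\frac{n\vartheta^2m^{1+\beta}}M=b^2nM^{-(2/d+1-\beta)}\le b^2.$$

In every case, a small enough fixed $b$ gives $v\le\iota$ and $\vartheta\sqrt m\ge c'\rho_n$ for some $c'>0$.

*Conclusion.* Let $U$ now be the uniform variable that generates $\chi$, and let $I$ be the interval containing it. Let $N$ be the number of $l\le m$ with $\omega_{Il}\langle\bar r(\chi),f_l\rangle\le0$. Then

$$\|\bar r(\chi)-r_\omega(\chi)\|\ge\vartheta\,\eta(U_I)\sqrt N.$$

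Given $U$ and the other signs, each $l$ is counted with probability at least $(1-v)/2$, by the two-point testing bound. Since $N\le m$,

$$P(N\ge\iota m)\ge EN/m-\iota\ge\tfrac12-\tfrac32\iota.$$

The variable $U_I$ is uniform, so there is $\eta_0>0$, independent of $M$, with $P(\eta(U_I)\le\eta_0)\le\iota$. With probability at least $1/2-7\iota/2>\gamma$, the operator $r_\omega$ thus satisfies (C2) and the error exceeds $c'\eta_0\sqrt\iota\,\rho_n$. Some admissible $\omega$ therefore has the asserted property.

For the single component, use (a) or (b) as above, whatever the value of $\kappa_1$. Only the coordinate along $f_1$ enters that argument. $\square$

**Proof of Theorem 3.** Write $\|r(x)\|=b\|x\|$. Given the regressors, the estimation error has the law of $B+\tau\varepsilon$, where

$$B=r\Big(\sum_iw_i\mathcal X_i-\chi\Big),\qquad\tau^2=\sum_iw_i^2.$$

Take a power of two $M$ of order $n^{d/(2+d)}$, and let $h=M^{-1/d}$. Let $I$ be the dyadic interval of length $1/M$ associated with $\chi$, and let $n_I$ be the number of observations with $U_i\in I$. Write $\xi_0$ and $\xi_i$ for the values of $\xi$ in (2.1) at $\chi$ and at these observations. Projection on $e_I$ gives

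$$\|B\|\ge bh\Big|\xi_0-\sum_{U_i\in I}w_i\xi_i\Big|.$$

Either the sum is at most $\xi_0/2$, or the Cauchy–Schwarz inequality gives $\tau\|\xi\|_\infty\sqrt{n_I}\ge\xi_0/2$. Consequently

$$\mu_n:=\max\{\|B\|,\tau\}\ge c\,\xi_0\min\{h,(1+n_I)^{-1/2}\}.$$

Now $En_I=n/M$, and $\xi_0$ has a fixed law on $(0,\infty)$. Hence $\theta_n=(t_n/\mu_n)^{1/2}\to0$ in probability.

Condition on regressors for which $\theta_n\le1/2$. If $\tau\ge\theta_n\mu_n$, projection on a direction in which $\varepsilon$ has positive variance gives

$$P(\|B+\tau\varepsilon\|\le t_n)\le Ct_n/\tau\le C\theta_n.$$

Otherwise $\|B\|=\mu_n\ge2t_n$. The event then forces $\|\varepsilon\|\ge1/(2\theta_n)$, which also has probability at most $C\theta_n$. Bounded convergence completes the proof. $\square$

**Proof of Theorem 4.** We allow $r$ to vary with $n$ within (C2), which gives the uniformity. The bandwidth condition implies $h\to0$.

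Let $m$ be the number of $\mathcal X_i$ within distance $h$ of $\chi$. By (C1) and (C4), with probability tending to one, $m/(nh^d)$ lies between two positive constants. We work on $\{m\ge1\}$ and put $a_i=w_i/\tau$. Then

$$\sum_ia_i^2=1,\qquad w_i\le C/m,\qquad a_i^2\le C/m,\qquad1/m\le\tau^2\le C/m.$$

Given $\chi$ and the set of indices in the ball, the corresponding observations are i.i.d. from the law restricted to that ball. Hence, for any $\psi\ge0$,

$$E\sum_i(w_i+a_i^2)\psi(\mathcal X_i,\varepsilon_i)\le C\,E\frac{\psi(\mathcal X,\varepsilon)1\{\|\mathcal X-\chi\|\le h\}}{F_\chi(h)}\le\frac C{c_0^2}E\psi(\mathcal X,\varepsilon).\tag{7.10}$$

This inequality plays the role of the first consistency condition of Stone (1977).

*Bias and residuals.* Let $B=\sum_iw_ir(\mathcal X_i)-r(\chi)$. Apply (7.10), given $\mathcal S_1$ and $\mathcal S_2$, to $\|\widetilde r-r\|^2$. Theorem 1 yields

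$$\tau^{-1}\|\widetilde B-B\|=O_P\big((nh^d\Lambda_n^3\rho_n^2)^{1/2}\big)=o_P(1),\qquad\sum_ia_i^2\|\widehat\varepsilon_i-\varepsilon_i\|^2=o_P(1).\tag{7.11}$$

Likewise $n^{-1}\sum_i\|\widehat\varepsilon_i-\varepsilon_i\|^2=o_P(1)$.

*Gaussian limits.* We use the following consequence of the central limit theorem of Kundu *et al.* (2000). Let $Z_{ni}$ be centred and independent within each row. Suppose that the covariance operator of $\sum_iZ_{ni}$ converges entrywise to a trace class operator $\Sigma$, that its trace converges to $\mathrm{tr}\,\Sigma$, and that $\sum_iE\|Z_{ni}\|^4\to0$. Then $\sum_iZ_{ni}$ converges in law to $N(0,\Sigma)$. We apply this conditionally, passing to almost surely convergent subsequences.

For a bounded Lipschitz map $\Psi$ from $\mathcal E$ to the trace class, (7.10) gives

$$E\sum_ia_i^2\|\Sigma(\mathcal X_i)-\Sigma(\chi)\|_1\le CE\|\Sigma(\mathcal X)-\Psi(\mathcal X)\|_1+h\,\mathrm{Lip}(\Psi).$$

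Such maps are dense in the space of integrable trace class valued maps. Hence $\sum_ia_i^2\Sigma(\mathcal X_i)\to\Sigma(\chi)$ in trace norm, in probability. By (7.10) and (C3),

$$\sum_ia_i^4\big\{\|\varepsilon_i\|^4+E(\|\varepsilon_i\|^4\,|\,\mathcal X_i)\big\}=O_P(1/m)=o_P(1).\tag{7.12}$$

The conditional law of $Z=\sum_ia_i\varepsilon_i$ given the regressors therefore converges to $N(0,\Sigma(\chi))$ in probability.

Consider $Z^{boot}=\sum_ia_i\varepsilon_i^{boot}$. For the wild bootstrap, (7.11) allows us to replace it by $\sum_ia_iV_i\varepsilon_i$, whose conditional covariance is $\sum_ia_i^2\,\varepsilon_i\otimes\varepsilon_i$. By (7.12) and Chebyshev's inequality, this operator differs from $\sum_ia_i^2\Sigma(\mathcal X_i)$ by an operator whose Hilbert–Schmidt norm and trace are $o_P(1)$. The fourth moment condition also follows from (7.12). So the bootstrap law of $Z^{boot}$ converges to $N(0,\Sigma(\chi))$ in probability.

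For the naive bootstrap, draw the same indices from the centred true errors. This changes $Z^{boot}$ by a variable whose conditional second moment is at most $n^{-1}\sum_i\|\widehat\varepsilon_i-\varepsilon_i\|^2=o_P(1)$. The empirical covariance of the true errors converges in trace norm to the constant $\Sigma$, their empirical fourth moment is $O_P(1)$, and $\sum_ia_i^4\le C/m$. The same limit follows.

*Conclusion.* The two statistics in (i) are $B/\tau+Z$ and $\widetilde B/\tau+Z^{boot}$. The bounded Lipschitz distance is invariant under a common translation, so (i) follows from (7.11) and the Gaussian limits.

Given $\chi$, let $Z_\chi$ have law $N(0,\Sigma(\chi))$. The distribution function of $|Z_\chi|$ vanishes at zero. It is strictly increasing on $[0,\infty)$, because the support of $Z_\chi$ is a nonzero linear subspace. It is continuous, being positive and log-concave on $(0,\infty)$. Hence $\widehat t/\tau$ converges in probability to its $(1-\gamma)$-quantile, which gives the order of $\widehat t$. Finally,

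$$r(\chi)\in\mathcal R\iff|Z+(B-\widetilde B)/\tau|\le\widehat t/\tau.$$

Slutsky's lemma, applied given $\chi$ along subsequences, proves (ii). $\square$
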